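# Learning Constrained Assortments Under Markov Chain Choice with Hidden Substitution Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer shows at most $K$ of $N$ products to each of $T$ customers, who follow an unknown Markov chain choice (MCC) model. Li, Luo, Huang, and Shi (2024) proved a regret bound of $O(\mathrm{poly}(N)T^{2/3}\log T)$. They asked whether order $\sqrt T$ is attainable and whether sparse substitution can be exploited. We answer both questions. Suppose that substitution stays inside hidden groups of at most $b$ products, which is no restriction when $b=N$. Our algorithm has regret $\sqrt{KT}+N^{2/3}T^{1/3}$, up to a factor polynomial in $b$, logarithms, and the inverse exit probability. Apart from logarithms, the leading term does not depend on the catalog size, although the groups are unknown. Its dependence on $K$ and $T$ is optimal. For general downward-closed constraints, we obtain a leading term $\sqrt{NKT}$ and show that the factor $\sqrt N$ is necessary.

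**Keywords:** online learning • assortment planning • Markov chain choice model • sparsity • regret analysis

## 1. Introduction

A retailer with limited display space must anticipate what customers do when their preferred product is missing. The MCC model describes this behavior by a random walk, which continues until the customer reaches an offered product or leaves. The model has about $N^2$ parameters, and the retailer sees only where each walk ends.

Li et al. (2024) gave the first learning algorithm for constrained assortments under this model. Their main theorem bounds the regret against the exact optimum by $O(N^{3.5}T^{2/3}\log T)$. The hidden constant depends on the smallest arrival probability, the smallest exit probability, and the conditioning of a linear system. They left open whether $\sqrt T$ regret is possible. They also observed that customers often substitute only within a subgroup, such as a brand, and proposed using this sparsity to reduce regret.

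The second question is difficult because the groups are unknown. A substitution effect can be too weak to detect cheaply and still matter at the scale $T^{-1/2}$. There are about $N^2$ places where it could hide. We show that the resulting search affects only lower-order terms of the regret.

### 1.1. Key Results and Contributions

Let $b$ bound the group size, and let $\eta$ be a lower bound on the probability of leaving at each transition. In this summary, $\tilde O_b$ hides a polynomial in $b$ and $\log(NT/\eta)$.

i. Under a cardinality constraint, our algorithm GroupSwap has regret $\tilde O_b\big(\eta^{-1}(\sqrt{KT}+N^{2/3}T^{1/3})\big)$ at every horizon (Theorem 1). It needs no lower bound on arrival probabilities, nonzero transitions between products, or suboptimality gaps. For fixed $b$, it runs in polynomial time.

ii. For any family of assortments of size at most $K$, regret $\tilde O_b(\eta^{-1}N\sqrt{KT})$ is attainable. If all singletons are feasible, so is $\tilde O_b(\eta^{-1}\sqrt{NKT}+N^2)$ (Theorem 2). Taking $b=N$ gives $\sqrt T$ regret throughout the setting of Li et al. (2024, Theorem 1).

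iii. The term $\sqrt{KT}$ is necessary already for $b=2$. Under general constraints, $\sqrt{NT}$ is necessary already for $K,b=O(\log N)$ (Theorem 3).

Theorem 1 rests on two new tools. The first is a forecaster that has a separate error guarantee for every product and keeps its estimated substitution graph of small degree. The second is an exploration design that tests many small exchanges at once and limits the search for hidden effects to a working set of $\tilde O_b(K)$ products.

### 1.2. Literature Review

**1.2.1. Static MCC Assortment Selection.** Blanchet et al. (2016) developed the model and solved the unconstrained problem. Désir et al. (2020) proved hardness and gave approximation algorithms under cardinality constraints. Udwani (2021) exploited a restricted form of submodularity of the revenue. Our Lemma 2(iv) is a property of that kind.

**1.2.2. Estimation of Substitution Structure.** Gupta and Hsu (2020) recover MCC parameters from linear relations among choice probabilities. We also use linear relations, but we never recover the parameters. Yu et al. (2026) design assortment experiments that identify the nests of a nested logit model.

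**1.2.3. Online Learning.** For the multinomial logit model with a cardinality constraint, the worst-case regret is $\tilde\Theta(\sqrt{NT})$ (Chen and Wang 2018, Agrawal et al. 2019). Without constraints, the dependence on $N$ disappears (Chen et al. 2021). Gallego and Lu (2021) study unconstrained MCC learning with a known suboptimality gap. Li et al. (2024) is the closest work to ours.

Unknown sparsity is usually costly. In sparse linear bandits, the coefficient of $\sqrt T$ must grow with the ambient dimension (Lattimore and Szepesvári 2020, Chapter 24). For bandits with an unknown sparse interference network, Agarwal et al. (2024) obtain $T^{2/3}$ regret with exponential dependence on the neighborhood size. Wang et al. (2026) study linear interference under several levels of network information.

We borrow several techniques. These are exponential weights (Cesa-Bianchi and Lugosi 2006), inverse-gap exploration (Abe and Long 1999, Foster and Rakhlin 2020), and log-determinant designs (Kiefer and Wolfowitz 1960, Foster et al. 2020). Lemma 1 adapts the local search of Bhaskara et al. (2023) for the volumetric spanners of Hazan and Karnin (2016). The decomposition into small exchanges is the one-dimensional Steinitz argument used in integer programming (Eisenbrand and Weismantel 2020). We prove every version that we use.

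### 1.3. Organization

Section 2 states the model, Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats general constraints and lower bounds. Section 6 concludes, and the appendix proves three technical lemmas. We write $\oplus$ for symmetric difference and $x^-=\max\{-x,0\}$.

## 2. Problem Description and Model Formulation

### 2.1. Assortment Selection Under the MCC Model

The products $\mathcal N=\{1,\dots,N\}$ have known revenues $r_i\in[0,1]$. A customer follows a Markov chain on $\mathcal N\cup\{0\}$ with initial distribution $\lambda$ and transition matrix $\rho$. The no-purchase state $0$ is absorbing. Offered $S\subseteq\mathcal N$, the customer buys the first product of $S$ that the chain visits, if there is one. Let $\pi_j(S)$ be the probability of buying $j$, and let $r(S)=\sum_jr_j\pi_j(S)$.

**Assumption 1 (Exit).** *For a known $\eta\in(0,1]$, we have $\rho_{i0}\ge\eta$ for all $i\in\mathcal N$.*

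**Assumption 2 (Hidden Groups).** *For a known integer $b\le N$, there is an unknown partition of $\mathcal N$ into groups of size at most $b$ such that $\rho_{ij}=0$ for products in different groups.*

Assumption 1 follows from Assumption 2 of Li et al. (2024). Our Assumption 2 always holds with $b=N$. We write $B(j)$ for the group of $j$.

### 2.2. Online MCC Assortment Optimization Problem

The retailer knows the horizon $T$ and a family $\mathcal S$ of feasible assortments, but not $\theta=(\lambda,\rho)$. In period $t$, a possibly randomized, nonanticipating policy $P$ offers $S_t\in\mathcal S$ and observes the choice $Y_t\in S_t\cup\{0\}$. Customers are independent. The regret is
$$\mathsf{Reg}_P(T,\theta)=T\max_{S\in\mathcal S}r(S)-\mathbb E\sum_{t=1}^Tr(S_t).$$
Unless stated otherwise, $\mathcal S=\{S:|S|\le K\}$ with $1\le K\le N$.

## 3. GroupSwap Algorithm

### 3.1. Challenges and Overview

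The algorithm keeps a base assortment and improves it by small exchanges. Three difficulties arise.

First, running exchanges in parallel requires knowing which ones interact. We estimate an interaction graph and penalize products that appear in too many estimated neighborhoods.

Second, a product may sell poorly only because another offered product takes its demand. Exploration must therefore vary each product's context. Simultaneous random exchanges vary the contexts of many products at once.

Third, there are too many contexts. We use the fact that adding a product can only reduce the demand for the others. Products with low forecast value then need to be tested only against a small working set.

### 3.2. Description of GroupSwap

**3.2.1. Inputs and Initialization.** Append $K$ dummy products that have zero revenue, are never visited, and form singleton groups. This at most doubles $N$ and lets us pad any assortment to size $K$. Set
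$$\ell=\lceil\log_2(4NT/\eta)\rceil,\quad \Delta=2200\,b^6\ell^2,\quad \tau=\lceil(N^2T)^{1/3}\rceil,\quad k_0=\min\{K,\lceil N/(2b)\rceil\}.$$
In the first $\tau$ periods, offer independent uniformly random sets of size $k_0$. If product $j$ sells $X_j$ units, define
$$\hat h_j=\frac{4N(X_j+\ell)}{k_0\tau},\qquad \kappa=1+\sum_j\hat h_j .$$
The remaining periods form epochs. An epoch of length $n$ has a fixed base $S^0$ with $|S^0|=K$ and a tolerance
$$\epsilon=\Delta^{c_0}\eta^{-1}\sqrt{\kappa K/n}.$$
The absolute constant $c_0\ge1$ is fixed in the proof of Lemma 8. The objects defined below are recomputed in every period.

**3.2.2. Forecasts.** A *local model* $v$ for product $j$ is an MCC model on a set $B_v\ni j$ of at most $b$ products. It must satisfy Assumption 1, and its arrival and transition probabilities must be multiples of $4^{-\ell}$. Let $\phi_v(S)$ be its probability of selling $j$ under $S\cap B_v$. We keep only models with $\phi_v\le\hat h_j$.

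Every product $i$ has an integer *level* $L_i$, initially zero. In period $t$, the local models for $j$ receive the distribution
$$\nu_j(v)\propto\exp\Big\{-\frac1{8\hat h_j}\sum_{\tau<u<t}\big(\phi_v(S_u)-\mathbb 1\{Y_u=j\}\big)^2-\mathrm{pen}(v)\Big\},$$
where
$$\mathrm{pen}(v)=10b^2\ell\max_{i\in B_v}L_i+\sum_{i\in B_v}L_i .$$
Say that $j$ *points to* $i$ if $\nu_j\{v:i\in B_v\}\ge1/(16b^3)$. While more than $\Delta/2$ products point to some $i$, raise $L_i$ by one and recompute the distributions. Levels are never reset. If a level reaches $\ell$, the algorithm *aborts* and offers a fixed feasible set from then on.

Let $\Gamma(j)$ consist of the products that point to $j$ or to which $j$ points, and let $\Gamma(A)=\bigcup_{j\in A}\Gamma(j)$. This relation is symmetric, $j\in\Gamma(j)$, and $|\Gamma(j)|\le\Delta/2+16b^4\le\Delta$.

Put $S^{(j)}=(S\cap\Gamma(j))\cup(S^0\setminus\Gamma(j))$. The forecast $\hat\pi_j(S)$ is the lower median of $\phi_v(S^{(j)})$ under $\nu_j$. It vanishes if $j\notin S$, depends only on $S\cap\Gamma(j)$, and does not increase when another product is added. Let $\hat r(S)=\sum_jr_j\hat\pi_j(S)$.

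**3.2.3. Moves.** If $N\ge\Delta^3K$, the *reserve* $R$ consists of the $\Delta^3K$ products with the largest values $\hat r(\{j\})$, and $\mu$ is the smallest of these values. Otherwise, $R=\mathcal N$ and $\mu=0$. Define
$$W=S^0\cup R,\qquad W'=\Gamma(W),\qquad d=2\Delta^4K\ge|W'|.$$

A *move* is a set $m\subseteq\mathcal N$ with $|m\setminus S^0|\le|m\cap S^0|\le b^2$. It produces the assortment $S[m]=S^0\oplus m$ and leaves $K-|S[m]|$ *vacancies*. Its feature vector and score are
$$y_m=\hat\pi(S[m])-\hat\pi(S^0),\qquad \sigma(m)=\hat r(S[m])-\hat r(S^0)+\mu\,(K-|S[m]|).$$
Adding a product $j\notin W$ raises $\hat r$ by at most $\hat r(\{j\})\le\mu$. Hence
$$\sigma(m)\le\sigma(m\setminus\{j\})\qquad\text{for }j\in m\setminus W.\tag{1}$$

A *$j$-move* is a move with $j\in S[m]$ such that $m\subseteq W'$ if $j\in W'$, and $m\subseteq W\cup\{j\}$ if $j\notin W'$. In the second case, $j$ is adjacent to no other offered product. With $e_j$ the $j$th unit vector, this gives
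$$y_m=y_{m\setminus\{j\}}+\hat\pi_j(S[m])\,e_j .\tag{2}$$

Moves $m,m'$ are *compatible* if $\Gamma(m)\cap\Gamma(m')=\emptyset$. A *packing* is a family of pairwise compatible nonempty moves. Each $\Gamma(j)$ meets at most one move of a packing, so changes in $\hat\pi$ add across its moves. A packing is *executed* in two stages.

1. If $N\ge\Delta^3K$, fill its vacancies one at a time. For each vacancy, add to its move a uniformly random product of $R\setminus\Gamma(\Gamma(A))$, where $A$ is the current union of $S^0$ and all the moves.
2. Keep each resulting move independently with probability $1/(2b)$, and apply the kept moves to $S^0$.

Since $|A|\le2K$, at least $\Delta^2K$ reserve products are eligible at each filling. The filled moves form a packing, and the output is feasible. The filled version of $m$ changes $\hat r$ by at least $\sigma(m)$.

**3.2.4. Exploration.** We select informative moves with the following lemma.

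**Lemma 1 (Relative Spanner).** *Let $\{z_m\}$ be a nonempty finite family of vectors, let $Q$ be a positive semidefinite quadratic form, and let $q\ge1$ be an integer. Suppose that $(\xi^\top z_m)^2\le Q(\xi)$ for all $m$ and all $\xi$ in a subspace of codimension at most $q$. Then some multiset $\mathcal P$ of $4q$ indices satisfies*
$$(\xi^\top z_m)^2\le12\,Q(\xi)+3\sum_{m'\in\mathcal P}(\xi^\top z_{m'})^2\qquad\text{for all }m,\xi .$$

For each power of two $s\le K$ and each $k\in\{0,\dots,2\ell\}$, we build weights $x_m\ge0$ on moves, starting from zero. The *load* of product $i$ is $\sum_{m:\,i\in\Gamma(m)}x_m$. A product is *blocked* once its load exceeds $\Delta^3$. A move is *available* if $\sigma(m)\ge-2^k\epsilon/s$ and $\Gamma(m)$ contains no blocked product. Availability is updated after every iteration below. Set
$$\omega_j=1\quad(j\in S^0),\qquad \omega_j=\min\{1,s\hat h_j/\kappa\}\quad(j\notin S^0).$$

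*Step 1 (shared pools).* For $p=1,\dots,s$, apply Lemma 1 with $Q=0$ and $q=d$ to the vectors $y_m$ of the available moves $m\subseteq W'$. These vectors are supported on $W'$. Call the result $\mathcal P_p$, and add weight $1/(4d)$ for each member.

*Step 2 (anchors).* For $j\in S^0$, set $a_j=\emptyset$. For each other $j$ in turn, choose an available $j$-move $a_j$, if one exists, and add weight $\omega_j$ to it.

*Step 3 (individual corrections).* Consider in turn each anchored $j$ and each $p$. A member of $\mathcal P_p$ *clashes* with $j$ if it contains $j$ or is incompatible with $a_j$. Let $c_{jp}$ count these members, and let $\mathcal P_{jp}$ consist of the others. If available $j$-moves exist, apply Lemma 1 to their vectors $(1,y_m)$ with
$$Q(\xi_0,\xi)=3\sum_{m'\in\mathcal P_{jp}}(\xi^\top y_{m'})^2,\qquad q=c_{jp}+2 .$$
Call the result $\mathcal O_{jp}$, and add weight $\omega_j/(\Delta^5d)$ for each member. Otherwise, $\mathcal O_{jp}$ is empty.

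To see that Lemma 1 applies in Step 3, take the subspace on which $\xi_0=\xi_j=0$ and $\xi^\top y_{m'}=0$ for all clashing $m'$. For $j\in W'$, the required inequality is the guarantee of Step 1. For $j\notin W'$, inequality (1) shows that $m\setminus\{j\}$ was available in Step 1, and we then use (2).

The *$(s,k)$-packing* is sampled as follows. Include each nonempty move independently with probability $\Delta^{-5}x_m$. Then discard every included move that is incompatible with another included move.

**3.2.5. Exploitation.** The *greedy packing* scans all moves of positive score in decreasing order of score. It takes each move that is compatible with those already taken. Let $S_t^+$ be the random assortment obtained by executing the greedy packing of period $t$.

**Algorithm 1 (GroupSwap)**

1. Run the initialization, and choose any base of size $K$.
2. For $n=1,2,4,\dots$, run $\Delta^3\ell$ epochs of length $n$, stopping at period $T$.
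3. In each period, update the levels and forecasts. Execute the greedy packing with probability $1/2$, and each $(s,k)$-packing with probability $2^{-k}/(8\ell)$. With the remaining probability, which is at least $1/4$, offer $S^0$.
4. After each epoch, choose one of its periods $t$ uniformly at random. The next base is a fresh draw of $S_t^+$, padded to size $K$.

## 4. Performance Analysis of GroupSwap

We write $A\lesssim B$ if $A\le\Delta^cB$ for an absolute constant $c$. The hidden factor is thus a polynomial in $b$ and $\log(4NT/\eta)$.

**Theorem 1 (Cardinality Constraint).** *Under Assumptions 1 and 2, for every $T$, Algorithm 1 satisfies*
$$\mathsf{Reg}(T,\theta)\lesssim\eta^{-1}\big(\sqrt{KT}+N^{2/3}T^{1/3}\big).$$

**Theorem 2 (General Constraints).** *Let $\mathcal S$ be any nonempty family of assortments of size at most $K$. Under Assumptions 1 and 2, some policy satisfies $\mathsf{Reg}(T,\theta)\lesssim\eta^{-1}N\sqrt{KT}$. If all singletons are feasible, some policy satisfies $\mathsf{Reg}(T,\theta)\lesssim\eta^{-1}\sqrt{NKT}+N^2$.*

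**Theorem 3 (Lower Bounds).** *Let $\eta=1/4$.*

i. *Under a cardinality constraint with $2\le K\le\min\{N,T\}$, every policy has regret at least $\sqrt{KT}/100$ on some instance with $b=2$.*

ii. *Let $D\ge1$, $N=2^{D+1}-1$, $K=b=D+1$, and $T\ge N^5$. There is a downward-closed family containing all singletons under which every policy has regret at least $\sqrt{NT}/100$ on some instance.*

**Remark 1 (Tightness).** We have $N^{2/3}T^{1/3}\le\sqrt{KT}+N^2/K$. Thus, logarithms aside, the catalog size costs only an additive $N^2/K$. For fixed $b\ge2$ and $\eta\le1/4$, Theorem 1 is minimax optimal up to logarithms whenever $K\ge2$ and $T\ge N^4/K^3$.

**Remark 2 (Computation and Limitations).** There are $(4NT/\eta)^{O(b^2)}$ local models and moves. Each iteration of the procedure proving Lemma 1 doubles a determinant of polynomial bit length. Algorithm 1 therefore uses a number of arithmetic operations polynomial in $N$, $T$, and $1/\eta$ for fixed $b$. It is not efficient for large $b$, and the policy of Theorem 2 enumerates $\mathcal S$. The exponent hidden in $\lesssim$ is large, and we do not claim an optimal dependence on $b$.

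### 4.1. Proof Outline

Section 4.2 expresses revenue errors through residuals that are affine in the forecast. Section 4.3 bounds these residuals on offered assortments, product by product. Section 4.4 extends the bounds to moves that were not offered. Section 4.5 shows that each epoch removes a $\Delta^{-3}$ fraction of the optimality gap, up to an error of order $\epsilon$.

We may assume that $T>\tau$. We may also assume that the parameters lie on the grid of Section 3.2.2. To see this, round the probabilities of entering products down to multiples of $4^{-\ell}$, and send the removed mass to state $0$. Both assumptions are preserved. The original and rounded walks can be coupled to differ with probability at most $N4^{-\ell}(1+1/\eta)\le T^{-2}$. Hence the regret of any policy changes by at most $2$.

### 4.2. Revenue Identities

Consider the walk when no product is offered. Let $h_j$ be the probability that it visits $j$. Let $H_{ij}$ be the same probability for a walk started at $i$, so that $H_{jj}=1$.

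**Lemma 2.** *The following statements hold.*

i. *$\pi_j(S)\le h_j$, $\sum_jh_j\le b$, $h_iH_{ij}\le h_j$, and $H_{ij}=0$ for $i\notin B(j)$. Moreover, $\pi_j(S)$ depends only on $S\cap B(j)$.*

ii. *If $j\in S$, then $\sum_i\pi_i(S)H_{ij}=h_j$.*

iii. *There are numbers $w_j(S)$, depending only on $S\cap B(j)$, with $|w_j(S)|\le1/\eta$, such that every vector $u$ supported on $S$ satisfies*
$$r(S)-\sum_ir_iu_i=\sum_{j\in S}w_j(S)\Big(h_j-\sum_iu_iH_{ij}\Big).\tag{3}$$

iv. *Under the cardinality constraint, there is an optimal $S^*$ of size $K$ such that $w_j(S)\ge0$ whenever $j\in S\subseteq S^*$, and $r$ is submodular on the subsets of $S^*$.*

**Proof.** Part (i) follows from the Markov property and the fact that a walk stays in one group. Part (ii) follows by conditioning on the first product of $S$ visited.

For (iii), let $G_{ij}$ be the expected number of visits to $j$ from $i$. Then $G_{ij}=H_{ij}G_{jj}$ and $G_{jj}\le1/\eta$. Let $\psi_S(i)$ be the expected revenue under $S$ from a customer starting at $i$, and put
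$$w_j(S)=G_{jj}\big(r_j-(\rho\psi_S)(j)\big).$$
Let $P_S$ be the substochastic transition matrix between successive visits to $S$. Then $G_{SS}=(I-P_S)^{-1}$, and $\rho\psi_S=P_Sr_S$ on $S$. Consequently $H_{SS}w(S)=r_S$. Multiplying by $(\pi(S)-u)^\top$ and using (ii) gives (3).

For (iv), take $j\notin A$ and apply (3) with $S=A\cup\{j\}$ and $u=\pi(A)$. This gives
$$r(A\cup\{j\})-r(A)=w_j(A\cup\{j\})\Big(h_j-\sum_i\pi_i(A)H_{ij}\Big).\tag{4}$$
The last factor is the probability of visiting $j$ but never doing so after entering $A$. It is nonnegative and nonincreasing in $A$.

By (4), an optimal assortment of minimum size has positive weights. Pad it with dummies, whose weights are zero, to obtain $S^*$. Suppose that $A\subseteq A'$ and $w(A')\ge0$. Then $\psi_{A'}\ge\rho\psi_{A'}$ everywhere, and $\psi_{A'}=r$ on $A$. Iterating until the walk enters $A\cup\{0\}$ gives $\psi_{A'}\ge\psi_A$. Therefore $w_j(A)\ge w_j(A')$ for $j\in A$. It follows that both factors in (4) are nonnegative and nonincreasing on subsets of $S^*$. □

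### 4.3. Forecast Accuracy

Let $\mathbb E_t$ denote expectation over the randomization in period $t$, given the past. Define
$$V_{jt}=\mathbb E_t\sum_v\nu_j(v)\big(\phi_v(S_t)-\pi_j(S_t)\big)^2 .$$
The next two lemmas are proved in the appendix.

**Lemma 3 (Initialization).** *With probability at least $1-1/(2T)$, for all $i,j$,*
$$h_j\le\hat h_j,\qquad H_{ij}\hat h_i\le10\hat h_j,\qquad \kappa\le9b+\frac{8N^2\ell}{k_0\tau}.$$

**Lemma 4 (Error Budgets).** *Suppose that $h_j\le\hat h_j$ for all $j$. Under any nonanticipating choice of assortments, with probability at least $1-1/(2T)$, the algorithm never aborts and $\sum_{t>\tau}V_{jt}\le\Delta\hat h_j$ for every $j$.*

We call the intersection of these events the *good event*.

**Lemma 5.** *In each period before an abort, $\mathbb E_t(\hat\pi_j(S_t)-\pi_j(S_t))^2\le8V_{jt}$.*

**Proof.** Condition on the filled packing, regarding $S^0$ as the execution of the empty packing. At most $b+1$ of its moves meet $B(j)\cup\Gamma(j)$. Let $A$ be obtained from $S^0$ by applying only the kept moves among these. Then
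$$e:=|\hat\pi_j(S_t)-\pi_j(S_t)|=|\hat\pi_j(A)-\pi_j(A)|.$$
By the definition of a median, $|\phi_v(A^{(j)})-\pi_j(A)|\ge e$ with $\nu_j$-probability at least $1/2$. The set $A\oplus A^{(j)}$ has at most $4b^3$ products, and $j$ points to none of them. Thus $B_v$ meets it with probability at most $1/4$, and
$$e^2\le4\sum_v\nu_j(v)\big(\phi_v(A)-\pi_j(A)\big)^2 .$$
Fix $v$. At most $b$ of the remaining moves meet $B_v$. Independently of $A$, none of them is kept with probability at least $1/2$, in which case $\phi_v(S_t)=\phi_v(A)$. Taking expectations proves the claim. □

Define the *residual* and its mean square by
$$f_j(S)=h_j-\sum_i\hat\pi_i(S)H_{ij},\qquad F_{jt}=\mathbb E_t\big[\mathbb 1\{j\in S_t\}f_j(S_t)^2\big].$$
For $j\in S$, Lemma 2 gives $f_j(S)=\sum_{i\in B(j)}H_{ij}(\pi_i(S)-\hat\pi_i(S))$. Hence $F_{jt}\le8b\sum_iH_{ij}^2V_{it}$. On the good event,
$$\sum_tF_{jt}\le80b^2\Delta\hat h_j\le\Delta^2\hat h_j .\tag{5}$$
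Let $\mathrm{err}_t=\mathbb E_t|\hat r(S_t)-r(S_t)|$. Since $|S_t|\le K$, we have $\mathrm{err}_t^2\le8K\sum_jV_{jt}$. On the good event, every set $I$ of periods after $\tau$ therefore satisfies
$$\sum_{t\in I}\mathrm{err}_t\le\sqrt{8\Delta\kappa K|I|}.\tag{6}$$

### 4.4. Coverage of the Exploration Design

Fix a period $t$ and a pair $(s,k)$.

**Lemma 6.** *Every load is at most $2\Delta^3$, the total weight is at most $3s$, and at most $6b^2s/\Delta^2$ products are blocked. Also, $\sum_p|\mathcal O_{jp}|\le72b^2\Delta^4d$ for every anchored $j$.*

**Proof.** Each iteration adds total weight at most one, and only to available moves. This bounds the loads. Steps 1 and 2 each add weight at most $s$.

If $m'$ clashes with $j$, then $\Gamma(m')$ meets $\Gamma(a_j)\cup\{j\}$, a set of size at most $2b^2\Delta$. The load bound gives $\sum_pc_{jp}\le4d\cdot2b^2\Delta\cdot2\Delta^3$. This proves the last assertion.

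For $j\in S^0$, a move clashes only if it contains $j$. Thus $\sum_{j\in S^0}\sum_pc_{jp}\le4b^2ds$. Since $\sum_{j\notin S^0}\omega_j\le s$,
$$\sum_{j,p}\omega_j|\mathcal O_{jp}|\le16b^2ds+8Ks+72b^2\Delta^4ds\le\Delta^5ds .$$
So Step 3 adds weight at most $s$. Finally, the loads sum to at most $3s\cdot2b^2\Delta$, which bounds the number of blocked products. □

**Lemma 7 (Extrapolation).** *Every $j$-move $m$ that is available at the end of the construction satisfies*
$$f_j(S[m])^2\lesssim\frac{2^kK}{s\,\omega_j}F_{jt}.$$
*The hidden exponent does not depend on $c_0$.*

**Proof.** Let $U=\Gamma(B(j))$, so that $|U|\le b\Delta$. Both $f_j(S)$ and $\mathbb 1\{j\in S\}$ depend only on $S\cap U$. Write $f(m)=f_j(S[m])$, and use the same notation for unions of compatible moves.

*Probability of observing two moves together.* Let $\mathcal J$ be a packing of at most two moves, each meeting $U$. When the $(s,k)$-packing is sampled and executed, consider the event that:

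- the moves of $\mathcal J$ are included and later kept;
- no other included move $m'$ has $\Gamma(m')$ meeting $U\cup\Gamma(\bigcup\mathcal J)$;
- no vacancy is filled by a product of $U$.

The second condition fails with probability at most $\Delta^{-5}\cdot5b^2\Delta\cdot2\Delta^3\le1/2$. Given any packing, the third fails with probability at most $K|U|/(\Delta^2K)\le1/2$. The event therefore has probability at least $\frac14\prod_{m'\in\mathcal J}x_{m'}/(2b\Delta^5)$.

On this event, $S_t$ agrees with $S[\bigcup\mathcal J]$ on $U$. The events for different $\mathcal J$ are disjoint. Since the pair $(s,k)$ is used with probability $2^{-k}/(8\ell)$,
$$\sum_{\mathcal J:\ j\in S[\bigcup\mathcal J]}\Big(\prod_{m'\in\mathcal J}x_{m'}\Big)\,f\Big(\bigcup\mathcal J\Big)^2\lesssim2^kF_{jt}.\tag{7}$$
The sum includes $\mathcal J=\emptyset$ when $j\in S^0$.

*Use of the spanners.* We have $f(m)=f(\emptyset)+\xi^\top y_m$ with $\xi_i=-H_{ij}$. The move $m$ was available throughout, so $j$ is anchored and Step 3 covers $m$ for every $p$. Summing these guarantees gives
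$$\frac{s\omega_j}{d}f(m)^2\le\frac{36\omega_j}{d}\sum_p\sum_{m'\in\mathcal P_{jp}}(\xi^\top y_{m'})^2+\frac{3\omega_j}{d}\sum_p\sum_{m'\in\mathcal O_{jp}}f(m')^2 .\tag{8}$$

For $m'\in\mathcal P_{jp}$, compatibility gives $\xi^\top y_{m'}=f(a_j\cup m')-f(a_j)$. Product $j$ is offered in both assortments, and the difference is zero unless $m'$ meets $U$. The first term of (8) is thus at most
$$288\,\omega_j\sum_{m'}x_{m'}\big(f(a_j\cup m')^2+f(a_j)^2\big),$$
where the sum ranges over the distinct nonclashing pool moves that meet $U$. These have total weight at most $2b\Delta^4$. Either $a_j=\emptyset$ and $\omega_j=1$, or $j\in a_j$ and $\omega_j\le x_{a_j}$. In both cases, (7) shows that this term is $\lesssim2^kF_{jt}$.

In the second term of (8), each member received weight $\omega_j/(\Delta^5d)$. So (7) bounds the contribution of the members that meet $U$. A member can miss $U$ only if $j\in S^0$, and then $f(m')=f(\emptyset)$. These members are handled by (7) with $\mathcal J=\emptyset$ and the last assertion of Lemma 6. The result follows because $d\lesssim K$. □

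### 4.5. Proof of the Performance of GroupSwap

**Lemma 8 (Progress).** *Consider a complete epoch whose base has gap $g=r(S^*)-r(S^0)$. Suppose that the conclusions of Lemmas 3 and 4 hold through its end. With $\hat r_t$ the forecast in period $t$,*
$$\frac1n\sum_t\big(\mathbb E_t\hat r_t(S_t^+)-\hat r_t(S^0)\big)\ge\frac{g-\ell\epsilon}{\Delta^3}.$$

**Proof.** Every summand is nonnegative, so assume that $g>\ell\epsilon$.

*Step 1: Split the gap into small exchanges.* To each true group $B$, assign the integer $|S^*\cap B|-|S^0\cap B|\in[-b,b]$. These integers sum to zero. Order them by taking a negative term when the partial sum is positive, and a nonnegative term otherwise. All partial sums then lie in $\{-b+1,\dots,b\}$. If more than $2b$ terms remain, two of the first $2b+1$ partial sums coincide, and we remove the terms between them. Repeating this partitions the groups into zero-sum families of at most $2b$ groups.

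The restriction of $S^*\oplus S^0$ to each family is a move without vacancies. At most $K$ of these moves are nonempty. Their true gains $\gamma_1\ge\gamma_2\ge\cdots$ sum to $g$. Grouping the indices into dyadic intervals shows that some power of two $s\le K$ has $s\gamma_s\ge g/\ell$. Put $\gamma=\gamma_s\ge\epsilon/s$, and call the first $s$ moves *targets*. They are disjoint and fixed throughout the epoch.

*Step 2: Most targets are well observed.* Call $i$ *relevant* to a target $m^*$ in period $t$ if $i\in S^0\cup m^*$ and $B(i)$ meets $\Gamma(m^*)$. Call the pair $(m^*,t)$ *clean* if $\Gamma(m^*)$ contains no blocked product in any construction $(s,k)$, and every relevant $i$ satisfies
$$F_{it}\le\frac{\Delta^4\omega_i\kappa}{sn}.\tag{9}$$
We count the pairs that are not clean.

- A blocked product affects at most $\Delta$ targets. By Lemma 6, blocking accounts for at most $6b^2(2\ell+1)sn/\Delta$ pairs.
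- By (5), at most $sn/\Delta^2$ pairs $(i,t)$ with $\omega_i=1$ violate (9). Each affects at most $b\Delta$ targets.
- If $\omega_i<1$, the threshold in (9) is $\Delta^4\hat h_i/n$. By (5), it is exceeded in at most $n/\Delta^2$ periods. Such an $i$ lies outside $S^0$, so it is relevant only to a target containing it. The targets contain at most $b^2s$ such products.

These counts sum to less than $sn/2$. Hence at least half of the pairs are clean.

*Step 3: A clean target yields a move of high score.* Fix a clean pair, a relevant $i$, and an $i$-move $m\subseteq m^*$. Take the least $k\ge0$ with $2^k\epsilon/s\ge-\sigma(m)$. Since $\sigma(m)\ge-K$ and $\epsilon\ge T^{-1/2}$, we have $k\le2\ell$. Also, $2^k\epsilon/s\le\gamma+2\sigma(m)^-$. Lemma 7 and (9) give
$$f_i(S[m])^2\lesssim\frac{2^kK\kappa}{s^2n}=\Delta^{-2c_0}\,2^k\Big(\frac{\eta\epsilon}{s}\Big)^2 .$$
We fix the absolute constant $c_0$ large enough that this implies
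$$|f_i(S[m])|\le\eta\Delta^{-2}\big(\gamma+\sigma(m)^-\big).\tag{10}$$

Let $J=m^*\setminus W$, $m_0=m^*\cap W$, and $m_j=m_0\cup\{j\}$ for $j\in J$. Define the true score $\bar\sigma$ in the same way as $\sigma$, with $r$ in place of $\hat r$. By (3),
$$\bar\sigma(m)-\sigma(m)=\sum_{i\in S[m]}w_i(S[m])f_i(S[m])-\sum_{i\in S^0}w_i(S^0)f_i(S^0).$$
For $m\subseteq m^*$, the terms from groups that miss $\Gamma(m^*)$ cancel. At most $4b^3\Delta$ terms remain, all indexed by relevant products. With $\chi=4b^3/\Delta$, we claim that
$$|\bar\sigma(m_0)-\sigma(m_0)|\le\chi\big(\gamma+\sigma(m_0)^-\big),\qquad \bar\sigma(m_j)-\sigma(m_j)\le\chi\big(\gamma+\sigma(m_j)^-\big).\tag{11}$$

The terms at $S^0$ are bounded by (10) with $m=\emptyset$. Inequality (10) also applies directly to every term at $m_0$, and to every term at $m_j$ when $j\in W'$. If $j\notin W'$, it applies to the term $i=j$. For the other terms, (2) gives
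$$f_i(S[m_j])=f_i(S[m_0])-\hat\pi_j(S[m_j])H_{ji}.$$
The correction is nonzero only for $i\in B(j)$. For such $i$, we have $S[m_j]\cap B(i)\subseteq S^*$, so $w_i(S[m_j])\ge0$ by Lemma 2(iv). The correction can therefore be dropped in an upper bound. Finally, (1) gives $\sigma(m_0)^-\le\sigma(m_j)^-$. This proves (11).

On the family of groups that defines $m^*$, the assortments $S[m_0]$, $S[m_j]$, and $S[m^*]$ are subsets of $S^*$. Elsewhere they coincide. By submodularity,
$$\gamma\le r(S[m^*])-r(S^0)\le\bar\sigma(m_0)+\sum_{j\in J}\big(\bar\sigma(m_j)-\bar\sigma(m_0)\big),$$
where the terms in $\mu$ cancel because $m_0$ has $|J|$ vacancies.

Write $\sigma_0=\sigma(m_0)$. The map $z\mapsto z+\chi z^-$ is increasing, so (1) and (11) give $\bar\sigma(m_j)\le\sigma_0+\chi(\gamma+\sigma_0^-)$. Since $|J|\le b^2$,
$$\gamma\le\sigma_0+(2b^2+1)\chi(\gamma+\sigma_0^-)\le\sigma_0+\tfrac12(\gamma+\sigma_0^-).$$
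This forces $\sigma_0\ge\gamma/2$.

*Step 4: Collect the gains.* In a given period, the moves $m_0$ of the clean targets are disjoint. Each is incompatible with a greedy move of at least the same score, possibly itself. One greedy move is incompatible with at most $2b^2\Delta^2$ disjoint moves, and it is kept with probability $1/(2b)$. The average forecast gain is therefore at least
$$\frac s2\cdot\frac\gamma2\cdot\frac1{2b^2\Delta^2}\cdot\frac1{2b}\ge\frac{g}{16b^3\ell\Delta^2}\ge\frac g{\Delta^3}.\qquad\square$$

**Proof of Theorem 1.** Condition on an initialization satisfying Lemma 3. The algorithm offers $S_t^+$ with probability $1/2$ and $S^0$ with probability at least $1/4$. Thus
$$\mathbb E_t|\hat r(S_t^+)-r(S_t^+)|+|\hat r(S^0)-r(S^0)|\le4\,\mathrm{err}_t .$$
By (6), the average of $\mathrm{err}_t$ over a complete epoch is at most $\epsilon$, provided the conclusion of Lemma 4 holds through its end.

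Let $g_e$ be the gap of the base in epoch $e$. Let $\bar g_e$ be the expectation of $g_e$ times the indicator that the conclusion of Lemma 4 holds up to the start of that epoch. Lemma 8 gives
$$\bar g_{e+1}\le(1-\Delta^{-3})\,\bar g_e+5\epsilon .$$
After $\Delta^3\ell$ epochs of one length, this yields $\bar g_e\le\exp(-\ell)+5\Delta^3\epsilon\le6\Delta^3\epsilon$. Doubling $n$ divides $\epsilon$ by $\sqrt2$, and $\epsilon\ge1$ when $n=1$. Hence $\bar g_e\le9\Delta^3\epsilon$ in every epoch.

By Lemma 6, the $(s,k)$-packing has at most $3s\Delta^{-5}$ moves in expectation, each with score at least $-2^k\epsilon/s$. Averaging over the choices in Algorithm 1 gives $\mathbb E_t\hat r(S_t)\ge\hat r(S^0)-\epsilon$. Therefore
$$r(S^*)-\mathbb E_tr(S_t)\le g_e+\epsilon+5\,\mathrm{err}_t .$$

Sum over periods, using (6) and the fact that each dyadic length $n\le T$ is used at most $\Delta^3\ell$ times. Failure of the good event contributes at most one. The regret after initialization is thus $\lesssim\eta^{-1}\sqrt{\kappa KT}$. Since $k_0\ge K/(2b)$, Lemma 3 gives $\kappa K\lesssim K+N^2/\tau$. Consequently,
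$$\mathsf{Reg}(T,\theta)\lesssim\tau+\eta^{-1}\big(\sqrt{KT}+N\sqrt{T/\tau}\big),$$
and the choice of $\tau$ completes the proof. □

## 5. General Constraints and Lower Bounds

### 5.1. Proof of Theorem 2

No dummies are needed here. If singletons are feasible, initialize with $k_0=1$ and $\tau=N^2$. The proof of Lemma 3 applies and gives $\kappa\lesssim1$. For an arbitrary family, take $\tau=0$ and $\hat h_j=1$. Then the first two inequalities of Lemma 3 hold, and $\kappa=N+1$. It suffices to prove that the regret is $\lesssim\tau+\eta^{-1}\sqrt{\kappa NKT}$.

Maintain $\nu_j$ as before, but use the mean forecast $\hat\pi_j(S)=\sum_v\nu_j(v)\phi_v(S)$. Jensen's inequality replaces Lemma 5, so (5) and (6) remain valid.

Put $\epsilon=\eta^{-1}\sqrt{\kappa NK/T}$, and let $\hat S$ maximize $\hat r$ over $\mathcal S$. For $0\le k\le2\ell$, define
$$\mathcal A_k=\{S\in\mathcal S:\hat r(S)\ge\hat r(\hat S)-2^k\epsilon\}.$$
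Let $z_S=(1,\hat\pi(S))$. For a distribution $p$ on $\mathcal A_k$, regard $\Sigma_j(p)=\sum_{S\ni j}p(S)z_Sz_S^\top$ as an operator on the span of $\{z_S:j\in S\in\mathcal A_k\}$. Let $p_k$ maximize $\sum_j\hat h_j\log\det\Sigma_j(p)$. The derivative toward any point mass is nonpositive, so
$$\sum_{j\in S}\hat h_j\,z_S^\top\Sigma_j(p_k)^{-1}z_S\le\kappa(N+1)\qquad(S\in\mathcal A_k).\tag{12}$$
The policy samples from $p_k$ with probability $2^{-k-1}$ and otherwise offers $\hat S$. Thus $\mathbb E_t\hat r(S_t)\ge\hat r(\hat S)-(\ell+1)\epsilon$.

Fix an optimal $S^*$, and let $k$ be the least index with $S^*\in\mathcal A_k$. Since $f_j(S)$ is linear in $z_S$, every $j\in S^*$ satisfies
$$f_j(S^*)^2\le2^{k+1}F_{jt}\,z_{S^*}^\top\Sigma_j(p_k)^{-1}z_{S^*}.$$
Set $A_t=\eta^{-2}\kappa(N+1)\sum_{j\in S^*}F_{jt}/\hat h_j$. By (3), (12), and the Cauchy–Schwarz inequality,
$$r(S^*)-\hat r(S^*)\le\sqrt{2^{k+1}A_t}\le2^{k-1}\epsilon+A_t/\epsilon .$$
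Minimality of $k$ gives $2^{k-1}\epsilon\le\epsilon+\hat r(\hat S)-\hat r(S^*)$. The regret in period $t$ is therefore at most $(\ell+2)\epsilon+A_t/\epsilon+\mathrm{err}_t$. On the good event, (5) gives $\sum_tA_t\lesssim\eta^{-2}\kappa NK$. Summing and using (6) completes the proof. □

### 5.2. Proof of Theorem 3

*Part (i).* We use Assouad's method. Let $k=\lfloor K/2\rfloor$ and $\delta=\frac18\sqrt{k/T}$. Form $k$ pairs $(i,i')$ with $r_i=1/2$, $r_{i'}=1$, and $\lambda_i=1/k$. Let $\rho_{ii'}=1/2+u_i\delta$, where the signs $u_i$ are independent and uniform. All other transitions go to state $0$.

Pair $i$ earns $1/(2k)$ if $i$ is offered, $(1/2+u_i\delta)/k$ if only $i'$ is offered, and zero otherwise. Regard offering only $i'$ as a guess that $u_i=1$, and any other decision as a guess that $u_i=-1$. Each wrong guess costs at least $\delta/k$.

Changing one sign changes the law of a customer's entire walk by Kullback–Leibler divergence at most $18\delta^2/k$. By Pinsker's inequality, the laws of the histories have total variation distance at most $3/8$. Each guess is therefore wrong with probability at least $1/4$. The average regret is at least $T\delta/4\ge\sqrt{KT}/100$.

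*Part (ii).* Identify the products with the nodes of a complete binary tree with $M=2^D$ leaves. All revenues equal one. The feasible assortments are the subsets of root-to-leaf paths. In the null instance, all transitions go to state $0$. The root has arrival probability $1/4$, and every other product has arrival probability $a=1/(4N)$.

Put $\delta=\frac1{16}\sqrt{M/T}\le a/2$. For a leaf $v$, mark the $D$ siblings of the nonroot nodes on its path. That path contains no marked node, and every other full path contains exactly one. This is a 1-cross-intersecting set-pair system in the sense of Füredi et al. (2023). In instance $v$, each marked node moves to the root with probability $\delta/a$, and the root has arrival probability $1/4-(D-1)\delta$. The root and the marked nodes form one group of size $D+1$.

An offered root now sells with probability $1/4$ if a marked node is offered, and with probability $1/4+\delta$ otherwise. Sales of other products are unchanged. Thus the path to $v$ beats every other feasible set by at least $\delta$.

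Let $T_v$ count the offers of that path, and let $T'$ count the offers that are not full paths. If $\mathbb E_0T'\ge T/M$ under the null instance, then the null regret is at least $aT/M\ge\sqrt{NT}/4$. Otherwise, choose $v$ with $\mathbb E_0T_v\le T/M$. The divergence from the null history to the history under $v$ is at most
$$8\delta^2\,\mathbb E_0(T_v+T')\le1/16 .$$
Pinsker's inequality gives $\mathbb E_vT_v\le T/M+T/4\le3T/4$. The regret in instance $v$ is at least $T\delta/4\ge\sqrt{NT}/100$. □

## 6. Conclusion

Square-root regret is attainable for constrained assortment selection under the MCC model. With a cardinality constraint and hidden groups of bounded size, the long-horizon minimax regret is $\sqrt{KT}$ up to logarithms. Under general constraints, a factor $\sqrt N$ can be unavoidable. The optimal dependence on $b$, the optimal lower-order term, and adaptation to an unknown $b$ are not settled here.

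## Appendix. Proofs of Technical Results

### A.1. Proof of Lemma 1

Pass to the quotient by the common kernel of $Q$ and all the maps $\xi\mapsto\xi^\top z_m$. The hypothesis implies that $\ker Q$ now has dimension at most $q$. Hence some multiset $\mathcal P$ of size $4q$ makes
$$\Phi(\xi)=4Q(\xi)+\sum_{m\in\mathcal P}(\xi^\top z_m)^2$$
positive definite. The *leverage* of $z$ is $\sup_{\xi\ne0}(\xi^\top z)^2/\Phi(\xi)$. It equals $\sum_a(\xi_a^\top z)^2$ for any $\Phi$-orthonormal basis $(\xi_a)$.

Choose such a basis by extending one of the given subspace with at most $q$ vectors. The subspace contributes at most $1/4$ to each leverage. Each additional basis vector contributes at most one to the sum of the leverages over $\mathcal P$. That sum is at most $2q$, so some member has leverage at most $1/2$.

If some $z_m$ has leverage above $3$, substitute it for that member. By the matrix determinant lemma, the removal multiplies $\det\Phi$ by at least $1/2$, and the insertion multiplies it by more than $4$. There are finitely many multisets, so the process stops. At that point every leverage is at most $3$, as claimed. □

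### A.2. Proof of Lemma 3

Given that $j$ is offered, another member of $B(j)$ is offered with probability at most $b(k_0-1)/N\le1/2$. Hence $X_j$ is binomial with $\tau$ trials and success probability $p_j\in[k_0h_j/(2N),\,k_0h_j/N]$.

Markov's inequality applied to $\exp(\pm X_j)$ gives
$$\tau p_j/2-\ell\le X_j\le2\tau p_j+\ell$$
for all $j$, except with probability $2N\exp(-\ell)\le1/(2T)$. With $h_0=4N\ell/(k_0\tau)$, it follows that
$$\max\{h_j,h_0\}\le\hat h_j\le8h_j+2h_0 .$$
The claims now follow from Lemma 2(i). □

### A.3. Proof of Lemma 4

Fix $j$, let $v^*$ be its true local model, and put $\alpha=1/(8\hat h_j)$. There are at most $N^{b-1}(4^\ell+1)^{2b^2}\le\exp(5b^2\ell)$ local models. Let $X(v)$ be the cumulative squared loss of $v$ minus that of $v^*$. Define
$$Z=\sum_v\exp\{-\alpha X(v)-\mathrm{pen}(v)\},\qquad Z^0=\sum_v\exp\{-\alpha X(v)\}.$$

*Step 1: Observations.* Given $S_t$, put $\delta=\phi_v(S_t)-\pi_j(S_t)$ and $\zeta=\pi_j(S_t)-\mathbb 1\{Y_t=j\}$. The increment of $X(v)$ is $\delta^2+2\delta\zeta$. We have $|\delta|\le\min\{1,\hat h_j\}$, $\mathbb E\zeta=0$, and $\mathbb E\zeta^2\le\hat h_j$. Using $\exp(u)\le1+u+u^2$ for $|u|\le1$,
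$$\mathbb E\exp\{-\alpha(\delta^2+2\delta\zeta)\}\le\exp(-\alpha\delta^2/2)\le1-\alpha\delta^2/4 .$$
So $Z^0$ is a supermartingale. The observation in period $t$ multiplies $Z$ by at most $\exp\{-V_{jt}/(32\hat h_j)\}$ in conditional expectation.

*Step 2: Level increases.* Raising a level never increases $Z$. If $j$ points to the raised product, models of total probability at least $1/(16b^3)$ receive an extra penalty of at least one. Then $Z$ is multiplied by at most $\exp\{-1/(32b^3)\}$. Let $\Pi_j$ count these occasions. The process
$$Z\exp\Big\{\frac{\sum_tV_{jt}}{32\hat h_j}+\frac{\Pi_j}{32b^3}\Big\}$$
is thus a nonnegative supermartingale.

By the maximal inequality for nonnegative supermartingales, this process and $Z^0$ stay below $\exp(6b^2\ell)$ for all $j$, except with probability $2N\exp(-\ell)\le1/(2T)$. We work on this event. Up to and including a possible abort, all levels are at most $\ell$. Hence $Z\ge\exp\{-\mathrm{pen}(v^*)\}\ge\exp(-11b^2\ell^2)$, and
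$$\sum_tV_{jt}\le544b^2\ell^2\hat h_j\le\Delta\hat h_j,\qquad \Pi_j\le544b^5\ell^2 .$$

*Step 3: No abort occurs.* Suppose that $L_i>\max_{i'\in B(j)}L_{i'}$. Every local model containing $i$ then has penalty at least $\mathrm{pen}(v^*)+10b^2\ell-b\ell$. Therefore
$$\nu_j\{v:i\in B_v\}\le Z^0\exp(-10b^2\ell+b\ell)\le\exp(-3b^2\ell)<\frac1{16b^3}.$$
So $j$ can point to a product at level $l$ only if some member of $B(j)$ has already reached level $l$.

Let $N_l$ count the products that ever reach level $l$. Each increase from $l$ to $l+1$ involves more than $\Delta/2$ pointing products. At most $bN_l$ products can take part in such increases, and each takes part at most $544b^5\ell^2$ times. Thus
$$N_{l+1}\le\frac{1088\,b^6\ell^2}{\Delta}N_l\le\frac{N_l}{2}.$$
It follows that $N_\ell\le N2^{-\ell}<1$, so the algorithm never aborts. □
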